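# Finite Memory Preserves Models and Values Exactly When They Do Not Count

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's memory is a state abstraction over its history, so POMDPs can be classified by whether some finite memory preserves the model, the optimal values, or an optimal policy after every history. Regularity and filter stability are sufficient for membership in such classes, but they do not characterize it. We give an exact characterization of the model and value classes, for deterministic memory and arbitrarily small error. Say that a quantity *does not count* if, for each tolerance, there is an $N$ such that replacing $N$ consecutive repetitions of any pattern by any multiple of $N$ changes the quantity by at most that tolerance. We prove that in every finite POMDP, a continuous function of the belief can be tracked by finite memory if and only if it does not count. No mixing or observability assumption is needed. The criterion also characterizes exactly optimal finite controllers under an action gap. It fails for predictive state representations of dimension four, and for policies without an action gap.

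## 1 Introduction

In a partially observable environment, the history grows without bound and the agent's memory does not. Anonymous (n.d.) organizes this problem by treating a memory function as an abstraction of trajectories. Each abstraction target (the model, $Q^*$, or $\pi^*$) then defines a class of POMDPs: those in which a finite memory preserves the target after every trajectory. That work relates the classes to one another. We ask which POMDPs are in them.

One obstruction is elementary. A finite automaton that reads a pattern many times loses track of the number of repetitions, except modulo a fixed period. It therefore cannot preserve a target that stays sensitive to that number.

We prove that for models and values in finite POMDPs, there is no other obstruction. The existence of an accurate memory, a question about all finite automata and all trajectories, reduces to a uniform convergence condition on repeated patterns.

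This converse is not automatic. The condition mentions only trajectories that contain a long repetition, and arbitrarily long trajectories need not repeat any pattern even three times in a row. Rounding the belief to a grid does not give the memory either, because rounding errors accumulate and conditioning can magnify a negligible probability into a decisive one. The statement is in fact false for general finite-dimensional linear models. Our proof depends on probabilities being nonnegative.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines counting. Section 5 states the characterization, its consequences, and its limits, and Section 6 collects the resulting picture. The appendices contain the proofs.

## 2 Background

**POMDPs:** A POMDP is a tuple $(S,A,P,R,\Omega,\Phi,\gamma)$ of states, actions, transition kernel, reward function, observations, observation kernel, and discount $\gamma<1$, together with an initial distribution. It is *finite* if $S$, $A$ and $\Omega$ are. A trajectory $\tau=(\omega_0,a_0,\dots,\omega_t)$ is *possible* if it has positive probability under uniformly random actions. All guarantees range over possible trajectories.

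**Beliefs:** Put $\Sigma=A\times\Omega$, so that a trajectory is $\omega_0$ followed by a word in $\Sigma^*$. Let $T_{(a,\omega)}(s,s')=P(s'|s,a)\Phi(\omega|s')$, and let $T_x$ be the product of these matrices along a word $x$. With $\|\cdot\|$ the 1-norm, beliefs satisfy
$$b_{\tau x}=b_\tau T_x/\|b_\tau T_x\|.$$
A *belief statistic* is a map $f(\tau)=\psi(b_\tau)$ with $\psi:\Delta S\to\mathbb R^k$ continuous. The *model*, meaning the next-observation distribution and expected reward of each action, is a belief statistic. So is $Q^*(\tau,\cdot)$, which is Lipschitz in the belief.

**Memory:** Following Anonymous (n.d.), a memory function updates a state in a finite set by $m_{t+1}=\mu(m_t,\omega_t,a_t)$ and induces the abstraction $\varphi(\tau)=(m_t,\omega_t)$. Memory is deterministic unless stated otherwise. It is *$\varepsilon$-model-optimal* or *$\varepsilon$-$Q^*$-optimal* if a function of $\varphi(\tau)$ is within $\varepsilon$ of that target at every $\tau$. It is *$\varepsilon$-$\pi^*$-optimal* if a policy based on $\varphi$ has value within $\varepsilon$ of $V^*(\tau)$ at every $\tau$.

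## 3 Related Work

**Abstractions of history:** The three targets come from Li et al. (2006). Hutter (2014) obtains finite value-preserving aggregations of histories in general environments, but these need not be updatable online. Anonymous (n.d.) separates stochastic from deterministic memory and leaves variable $\varepsilon$ for future work. Near-optimality from the initial distribution alone is a weaker requirement, which finite memory always meets, even for average reward (Chatterjee et al., 2022).

**Sufficient conditions:** Regular decision processes (Brafman & De Giacomo, 2024) have exact finite memories, as do finitely transient policies (Sondik, 1978). Filter stability gives approximate ones (Kara & Yüksel, 2022). Feng & Meng (2026) obtain accuracy after every history for hidden Markov models with a strictly positive transition matrix. None of these conditions is necessary.

**Probabilistic automata:** A POMDP with a single observation is a probabilistic automaton. Paz (1971) studies approximation of these by deterministic automata and presents Kesten's counterexample. Chadha et al. (2018) prove approximability for several subclasses. That setting has no conditioning, so belief updates are linear and never magnify an error.

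**Burnside problems:** A finitely generated matrix semigroup is finite if each element has finitely many powers (McNaughton & Zalcstein, 1975). Guttenberg et al. (2026) extend this to quotients by Zariski-closed congruences. Our theorem is an approximate statement of this kind for Bayesian filters. Unlike the exact statements, it fails for signed matrices.

**Techniques:** Creating a high power by permuting factors is an idea of Restivo & Reutenauer (1984). Recurrent words and induction over ideals are standard in finiteness proofs for semigroups (de Luca & Varricchio, 1999). Lemma B.1 uses conditional probability systems (Myerson, 1986). Checking counter programs with probabilities, as in Example 5.2, follows Condon & Lipton (1989).

## 4 Memory functions and counting

**Definition 4.1 (Trackable).** A function $f$ of trajectories is *trackable* if for every $\varepsilon>0$ there are a finite deterministic memory and a decoder $g$ with $\|g(\varphi(\tau))-f(\tau)\|\le\varepsilon$ for all $\tau$.

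**Definition 4.2 (Counting).** The function $f$ *does not count* if for every $\varepsilon>0$ there is $N\ge1$ such that
$$\|f(\tau v^{N}w)-f(\tau v^{Nm}w)\|\le\varepsilon$$
for all $\tau$, all $v,w\in\Sigma^*$ and all $m\ge1$ for which both trajectories are possible.

Counting modulo a fixed number is allowed. The same $N$ must serve all patterns and all contexts.

**Example 4.1 (Balancing evidence).** A fixed hidden bit is observed through symmetric noise. The belief counts, because $N$ signals for one side are cancelled by $N$ for the other, while $Nm$ are not.

**Example 4.2 (Slow leak).** Take one observation and states $1,2,3$, starting in $1$. Action $a$ sends $1$ to $2$, action $b$ returns $2$ to $1$ with probability $1/2$, and action $c$ sends $2$ to $3$. Otherwise the state is unchanged. After $(ab^kc)^m$, state $1$ has probability $(1-2^{-k})^m$. This converges for each $k$ but not uniformly in $k$, so the belief counts. The example is in the spirit of Kesten's.

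**Example 4.3 (One-sided evidence).** A fair hidden bit, when it equals $1$, causes a click with probability $1/2$ at each step. Its posterior is $1$ after any click and $1/(1+2^t)$ after $t$ silences with no click. The belief does not count, although no finite memory is exact and no sliding window is accurate.

## 5 Characterizing the classes of memory functions

### 5.1 State abstraction targets

**Theorem 5.1.** ***Counting is the only obstruction to tracking:*** *In a finite POMDP, a belief statistic is trackable if and only if it does not count. The proof is in Appendices A–D.*

The central observation concerns a long product of nonnegative matrices with a common, idempotent zero pattern. A hidden path can change communicating class only a bounded number of times. In most windows of the trajectory, therefore, the posterior assigns little mass to such a change. Inside such a window, suitably chosen pieces almost commute, so we can rearrange them into a long repetition. This lets us apply Definition 4.2 to trajectories that contained no repetition.

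**Corollary 5.2.** *Consider a finite POMDP.*

1. *It has an $\varepsilon$-model-optimal memory for every $\varepsilon>0$ if and only if its model does not count.*
2. *It has an $\varepsilon$-$Q^*$-optimal memory for every $\varepsilon>0$ if and only if $Q^*$ does not count.*
3. *Suppose that for some $\Delta>0$, at every $\tau$, one action $a^*(\tau)$ exceeds all others in $Q^*$ by at least $\Delta$. Then an exactly $\pi^*$-optimal finite memory exists if and only if some $N$ satisfies $a^*(\tau v^Nw)=a^*(\tau v^{Nm}w)$ for all $\tau,v,w,m$.*

The three targets differ for a single task. They agree when every task must be supported.

**Corollary 5.3.** ***Over all tasks, the hierarchy collapses:*** *Fix finite dynamics and an initial distribution, with $|A|\ge2$, and fix any one of the three targets. An $\varepsilon$-optimal memory for that target exists for every $R$, $\gamma$ and $\varepsilon>0$ if and only if the belief does not count.*

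### 5.2 Stochasticity

**Proposition 5.4.** ***Random updates can help only with uniformity over patterns:*** *Suppose that for every $\varepsilon>0$, some finite stochastic memory and decoder satisfy $\|\mathbb E\,g(\varphi(\tau))-f(\tau)\|\le\varepsilon$ for all $\tau$. Then Definition 4.2 holds with $N$ allowed to depend on $v$.*

Example 4.1 thus defeats stochastic memory as well. In Example 4.2, simulating the hidden chain gives an exact stochastic memory. By Theorem 5.1, a belief statistic with accurate stochastic memories has accurate deterministic ones exactly when $N$ can be chosen independently of $v$.

### 5.3 Limits of the characterization

**Example 5.1.** ***Finite dimension is not enough:*** *There is a predictive state representation (Littman et al., 2001) of dimension four whose model does not count and is not trackable.*

**Example 5.2.** ***Policies need a margin:*** *There is a finite POMDP in which, for every $\varepsilon>0$, some policy that does not count is $\varepsilon$-optimal at every trajectory, yet no finite deterministic memory is $\frac13$-$\pi^*$-optimal.*

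Appendix E proves the corollaries and the proposition. Appendix F constructs the examples.

## 6 Discussion

| Requirement on deterministic memory | Exact condition in a finite POMDP |
|---|---|
| Model, to every accuracy | The model does not count |
| $Q^*$, to every accuracy | $Q^*$ does not count |
| $\pi^*$ exactly, given an action gap | The optimal action does not count |
| Any target, for every task and accuracy | The belief does not count |

Table 1: Membership in the classes defined by finite memory.

Regularity and uniform filter stability are two ways of not counting. In the first, repetitions become exactly periodic. In the second, they are forgotten. Example 4.3 shows a third way, in which evidence saturates, and Theorem 5.1 covers every combination.

**Limitations:** The proof uses compactness, so it gives neither a bound on memory size nor a decision procedure. It characterizes approximation to every accuracy, not to one prescribed accuracy. For stochastic memory we obtain only a necessary condition.

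## 7 Conclusion

In a finite POMDP, finite deterministic memory can preserve the model or the optimal values to every accuracy exactly when they do not count. Whenever such memories fail to exist, repeating a single pattern within a trajectory is enough to expose the failure of each candidate.

## References

Anonymous. Memory as state abstraction over history. Manuscript under review, n.d.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 85, 1957.

R. Brafman and G. De Giacomo. Regular decision processes. *Artificial Intelligence*, 331, 2024.

R. Chadha, A. P. Sistla, and M. Viswanathan. Approximating probabilistic automata by regular languages. In *CSL*, 2018.

K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.*, 47, 2022.

A. Condon and R. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

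A. de Luca and S. Varricchio. *Finiteness and Regularity in Semigroups and Formal Languages*. Springer, 1999.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

R. Guttenberg, N. Lhote, M. Shirmohammadi, and J. Worrell. Burnside problems for matrix semigroup quotients with applications to border complexity. arXiv:2611.26102, 2026.

N. Hindman and D. Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, 1998.

M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 23, 2022.

L. Li, T. Walsh, and M. Littman. Towards a unified theory of state abstraction for MDPs. In *ISAIM*, 2006.

M. Littman, R. Sutton, and S. Singh. Predictive representations of state. In *NIPS*, 2001.

M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.

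R. McNaughton and Y. Zalcstein. The Burnside problem for semigroups. *J. Algebra*, 34, 1975.

R. Myerson. Multistage games with communication. *Econometrica*, 54, 1986.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

A. Restivo and C. Reutenauer. On the Burnside problem for semigroups. *J. Algebra*, 89, 1984.

S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.

P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

## A A metric on words

**Necessity in Theorem 5.1.** The pair $\varphi(\tau)$ is the state of a deterministic automaton over $\Sigma$. If it has $K$ states, then $v^{K!}$ and $v^{K!m}$ act identically on it. Accuracy $\varepsilon/2$ therefore gives Definition 4.2 with $N=K!$.

**Setup for sufficiency.** Assume from now on that $f$ does not count. A memory function can simulate an automaton over $\Sigma$ by storing $\omega_0$, the automaton's state, and the last action. So we fix $\omega_0$, with belief $b_0$, and construct an automaton.

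For a nonnegative row vector $y\neq0$, put $\Psi(y)=\psi(y/\|y\|)$, and put $\Psi(0)=\bot$. Write $f(x)=\Psi(b_0T_x)$ for $x\in\Sigma^*$. Distances $|\cdot-\cdot|$ between values are truncated at $1$, and $\bot$ has distance $1$ from all other values. The range of $\Psi$ is compact.

For nonnegative scalars, vectors or matrices, $X\approx_\delta Y$ means $\exp(-\delta)Y\le X\le\exp(\delta)Y$ entrywise. Uniform continuity of $\psi$ gives:

**(U)** For each $\varepsilon>0$ there is $\delta>0$ such that $|\Psi(y)-\Psi(y')|\le\varepsilon$ whenever $\|y-y'\|\le\delta\|y\|$ or $y\approx_\delta y'$.

Let $h(x)$ be the support of $T_x$. The map $h$ is a homomorphism into the finite monoid of Boolean matrices. Fix $N_0$ such that every $h(x)^{N_0}$ is idempotent. Define
$$d(x,y)=\max\Big\{\mathbf 1[h(x)\ne h(y)],\ \sup_{u,z\in\Sigma^*}|f(uxz)-f(uyz)|\Big\}.\tag{1}$$
This pseudometric satisfies $d(xx',yy')\le d(x,y)+d(x',y')$. Its Hausdorff completion $\mathcal M$ is therefore a monoid satisfying the same inequality. Both $f$ and $h$ extend continuously to $\mathcal M$, and (1) continues to hold. We do not assume that $\mathcal M$ is compact. We call a pair $(u,z)$ a *context*, and a contiguous subproduct a *factor*.

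If $N$ works in Definition 4.2, so does each multiple of $N$, by replacing $v$ with a power of $v$. For multiples of $N_0$, the two trajectories are either both possible or both impossible. By continuity:

**(P)** For each $\varepsilon>0$ there is $N$ such that $d(x^{N'},x^{N'm})\le\varepsilon$ for all $x\in\mathcal M$, all positive multiples $N'$ of $N$, and all $m\ge1$.

It follows that $x^\infty=\lim_k x^{k!}$ exists, is idempotent, and satisfies $d(x^{N'},x^\infty)\le\varepsilon$ and $(x^m)^\infty=x^\infty$. The map $x\mapsto x^\infty$ is uniformly continuous, because $d(x^\infty,y^\infty)\le2\varepsilon+N\,d(x,y)$.

## B Nonnegative realizations

A *realization* consists of an alphabet $\Lambda$, a value in $\mathcal M$ and a nonnegative $\nu\times\nu$ matrix $B_\lambda$ for each letter, a nonnegative row vector $\beta$, and a nonnegative matrix $\Pi$. Values and matrices extend multiplicatively to strings $p\in\Lambda^*$. Inside $f$, $h$, $d$ and $(\cdot)^\infty$, a string stands for its value. We require that every word be the value of a string, and that
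$$f(p)=\Psi(\beta B_p\Pi)\qquad\text{for all }p\in\Lambda^*.$$
The *type* of $p$ is $(h(p),\operatorname{supp}B_p)$. Types form a finite monoid.

The matrices $T_\sigma$ give one realization. We need another that includes the limit points of $\mathcal M$.

**Lemma B.1.** *There is a realization in which $\Lambda$ is a metric space, $\lambda\mapsto B_\lambda$ is Borel, and the value map $\Lambda\to\mathcal M$ is continuous and onto, with compact preimages of compact sets.*

*Proof.* For $I,J\subseteq S$, obtain $T_x^{I,J}$ by zeroing the entries of $T_x$ outside $I\times J$ and normalizing the total mass to $1$. A zero matrix stays zero. The families $(T_x^{I,J})_{I,J}$ lie in a compact cube. Let $\Lambda$ be the closure, in the product of $\mathcal M$ and that cube, of the pairs $(x,(T_x^{I,J})_{I,J})$ with $x\in\Sigma^*$. The value of $(x,L)$ is $x$. This map has the stated properties.

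Consider a string $(x_1,L_1)\cdots(x_k,L_k)$. Let $J_i$ be the set of nonzero rows of $h(x_{i+1}\cdots x_k)$, so $J_k=S$. Put
$$y_0=b_0,\qquad I_i=\operatorname{supp}y_i,\qquad y_i=y_{i-1}L_i^{I_{i-1},J_i}.$$
We claim that for all words $w_j$ with $h(w_j)=h(x_j)$,
$$f(x_1\cdots x_iw_{i+1}\cdots w_k)=\Psi(y_iT_{w_{i+1}\cdots w_k}).$$
This is clear for $i=0$. For the inductive step, let $w_i$ run through words converging to $(x_i,L_i)$ in $\Lambda$, and put $Z=T_{w_{i+1}\cdots w_k}$. The vector $y_{i-1}T_{w_i}Z$ is a positive multiple of $y_{i-1}T_{w_i}^{I_{i-1},J_i}Z$, which tends to $y_iZ$. If $h(x_i)$ meets $I_{i-1}\times J_i$, this limit is nonzero and $\Psi$ is continuous there. Otherwise all these vectors vanish. This proves the claim, so $f(x_1\cdots x_k)=\Psi(y_k)$.

To compute $y_k$ linearly, use indices $(s,I,J)$. The entry of $B_{(x,L)}$ from $(s,I,J)$ to $(s',I',J')$ is $L^{I,J'}(s,s')$ if both of the following hold, and is zero otherwise:

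- $J$ is the set of $h(x)$-predecessors of $J'$;
- $I'$ is the set of nonzero columns of $L^{I,J'}$.

Put $\beta(s,I,J)=b_0(s)\mathbf 1[I=I_0]$. Let $\Pi$ send $(s,I,J)$ to $s$ when $J=S$, and to zero otherwise. A path of positive weight has its sets $J_i$ determined backward and its sets $I_i$ determined forward. Hence $\beta B_p\Pi=y_k$. ∎

Let $E$ be an idempotent support, and so a transitive relation. Its *classes* are the sets of mutually related indices among those $s$ with $(s,s)\in E$. For a matrix $B$ with support $E$, let $B[c]$ keep only the diagonal block of class $c$, which is strictly positive. Put $B^\circ=\sum_cB[c]$. By transitivity, $(BB')[c]=B[c]B'[c]$ when both matrices have support $E$.

Consider a nonnegative vector $yB_1\cdots B_mZ$, where $y,Z\ge0$ and each $B_i$ has support $E$. Call $B_i$ *$\theta$-quiet* if replacing it by $B_i^\circ$ removes at most a fraction $\theta$ of the norm.

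**Lemma B.2.** *All but at most $\nu/\theta$ of the $B_i$ are $\theta$-quiet. If a $\theta$-quiet $B_i$ is replaced by $B\approx_KB_i$, then $B$ is $\exp(2K)\theta$-quiet in the new product.*

*Proof.* Expand the norm as a sum over paths. A step that is not inside a class leaves a strongly connected component forever, so each path has fewer than $\nu$ such steps. The $m$ removed fractions therefore sum to at most $\nu$. The replacement multiplies the removed mass by at most $\exp(K)$ and the total by at least $\exp(-K)$. ∎

**Lemma B.3 (Sandwich formula).** *In any realization, let $v$ have idempotent type $t$, and let $e=v^\infty$. Let $\rho_c,\xi_c,\zeta_c$ be the Perron root and the right and left Perron vectors of $B_v[c]$, with $\zeta_c\xi_c=1$. For strings $p$ of type $t$, put $\kappa_c(p)=\zeta_cB_p[c]\xi_c$. For all words $u,z$, there are nonnegative vectors $y_c$ such that*
$$f(uepez)=\Psi\Big(\sum_c\kappa_c(p)y_c\Big)\ \text{ for all $p$ of type $t$},\qquad f(uez)=\Psi\Big(\sum_cy_c\Big).$$
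*All classes with $y_c\ne0$ have the same $\rho_c$.*

*Proof.* Represent $u,z$ by strings and write $B=B_v$, $y=\beta B_u$, $Z=B_z\Pi$. If $yBZ=0$, all the values in question are $\bot$, and we take $y_c=0$.

Otherwise let $L=k!$. A sufficiently high power of $B$ with exponent $1$ modulo $L$ contains more than $\nu k$ disjoint factors $B^{2L+1}$, each starting after a multiple of $L$ steps. By Lemma B.2, there are multiples $i,j$ of $L$ such that $B^{2L+1}$ is $1/k$-quiet in $yB^iB^{2L+1}B^jZ$. Let $n_k$ be the norm of this vector. Along a subsequence of $k$, the limits
$$y_c=\lim\ yB^i\,B[c]^{2L+1}B^jZ/(\rho_cn_k)$$
exist, and $\sum_c\rho_c\|y_c\|=1$.

Fix $p$ of type $t$. Then $B_p\approx_KB$ for some $K$, so $B^LB_pB^L\approx_KB^{2L+1}$ for every $L$. Perron–Frobenius theory gives, entrywise,
$$(B^LB_pB^L)[c]=(1+o(1))\,\frac{\kappa_c(p)}{\rho_c}\,B[c]^{2L+1}.$$
By Lemma B.2, $yB^{i+L}B_pB^{L+j}Z/n_k$ tends to $\sum_c\kappa_c(p)y_c\ne0$. Since $v^{i+L}$ and $v^{L+j}$ tend to $e$, the first formula follows.

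Now apply that formula to $pv^{k!}$, for which $\kappa_c(pv^{k!})=\kappa_c(p)\rho_c^{k!}$, and let $k\to\infty$. The formula remains true when we keep only the nonzero $y_c$ with largest $\rho_c$. Taking $p=v^{k!}$ and letting $k\to\infty$ then gives the second formula. ∎

Order the idempotents of $\mathcal M$ by $e'\le e$ if $ee'=e'e=e'$.

**Lemma B.4.** *(i) If $h(x)$ is idempotent, then $xx^\infty=x^\infty$. (ii) Chains of idempotents have bounded length.*

*Proof.* (i) For a word $x$, apply Lemma B.3 to the original matrices with $p=v=x$. Since $\kappa_c(x)=\rho_c$, we get $exe=e$, and $x$ commutes with $e$. Continuity extends the identity to $\mathcal M$.

(ii) By Lemma B.1, and after taking a power, each idempotent is the value of a string of idempotent type. Suppose $e'\le e$ are represented by strings $p$ and $v$ of the same type. The string $(pv^k)^{m-1}p$ has value $e'=ee'e$. As $k\to\infty$, its coefficient $\kappa_c$ is $(1+o(1))\rho_c^{k(m-1)}\kappa_c(p)^m$. Therefore
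$$f(ue'z)=\Psi\Big(\sum_c\kappa_c(p)^my_c\Big)\qquad\text{for all }m\ge1.$$
As $m\to\infty$, only the nonzero $y_c$ with largest $\kappa_c(p)$ survive. The $y_c$ do not depend on $p$. So, given $v$, the element $e'$ is determined by the weak ordering of the numbers $\kappa_c(p)$. A chain thus has at most $\nu^\nu$ members of each type. ∎

## C Long products contain nearly idempotent factors

**Lemma C.1.** *Let $X\subseteq\mathcal M$ be totally bounded and let $\alpha>0$. There is $K$ such that every sequence $x_1,\dots,x_K$ in $X$ has a factor $x=x_i\cdots x_j$, with $i\le j$, satisfying $d(x,x^\infty)<\alpha$.*

*Proof.* Suppose not. Replacing $X$ by its closure, we may assume it is compact. We use the realization of Lemma B.1. Call a string $p'$ a *$\delta$-copy* of $p$ if $h(p')=h(p)$ and $B_{p'}\approx_\delta B_p$.

**Step 1: a recurrent counterexample.** Consider the infinite sequences of letters with values in $X$ whose nonempty factors all satisfy $d(x,x^\infty)\ge\alpha$. They form a nonempty, compact, shift-invariant set, which carries an invariant probability measure (Walters, 1982).

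For each $m$ and rational $\delta>0$, partition this set according to the types of the first $m$ letters and the logarithms of their nonzero matrix entries, rounded down to multiples of $\delta$. These partitions are countable and Borel. By Poincaré recurrence, some sequence $\lambda_1\lambda_2\cdots$ returns infinitely often to its own cell in each of them. So each set
$$\operatorname{Ret}(m,\delta)=\{i\ge1:\lambda_{i+j}\text{ is a $\delta$-copy of }\lambda_j\text{ for }1\le j\le m\}$$
is infinite. Write $[i,j]=\lambda_{i+1}\cdots\lambda_j$.

We will find nonempty factors $x$ with $d(x,x^2)$ arbitrarily small. This is a contradiction, since (P) gives a fixed $N$ with $d(x,x^\infty)\le\alpha/2+N\,d(x,x^2)$.

**Step 2: cut points.** Write $\rho_c(p)$ for the Perron root of $B_p[c]$. For every $\delta>0$, we find an infinite set $G\ni0$ of nonnegative integers, an idempotent type $t$, and a positive column vector $\ell_c$ on each class of $t$, with three properties.

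- **(G1)** For $i<j$ in $G$, the string $[i,j]$ has type $t$, and $B_{[i,j]}[c]\approx_\delta\ell_cr$ for some positive row vector $r$ depending on $i,j,c$.
- **(G2)** Whether $\rho_c([0,i])=\rho_{c'}([0,i])$ does not depend on $i\in G\setminus\{0\}$.
- **(G3)** For each finite $F\subset G$ and $\delta'>0$, there are infinitely many $i$ such that $i+F\subset G$ and $[i+j,i+j']$ is a $\delta'$-copy of $[j,j']$ for all $j<j'$ in $F$.

If $j\in\operatorname{Ret}(m,\delta/2)$ and $i\in\operatorname{Ret}(m+j,\delta/2)$, then $i+j\in\operatorname{Ret}(m,\delta)$. Hence the nonprincipal ultrafilters containing all the return sets form a nonempty closed subsemigroup of $\beta\mathbb N$. It contains an idempotent $\mathcal U$. We use two standard properties of idempotent ultrafilters (Hindman & Strauss, 1998). First, $j\mathbb N\in\mathcal U$ for every $j\ge1$. Second, for $H\in\mathcal U$, the set $H^\star=\{j\in H:H-j\in\mathcal U\}$ belongs to $\mathcal U$, as does $H^\star-j$ for every $j\in H^\star$. In particular, $H^\star\cup\{0\}$ always satisfies (G3).

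The type of $[0,i]$ is a constant $t$ on a set in $\mathcal U$, and (G3) gives $t^2=t$. Shrink that set to $H_1\in\mathcal U$ on which the equalities in (G2) are also constant. Fix $j_1\in H_1$ and put
$$H_2=H_1\cap\operatorname{Ret}(j_1,1)\cap j_1\mathbb N.$$
For $i<j$ in $H_2$, let $t'$ be the type of $[i,j]$. This string begins with one of type $t$, so $tt'=t'$. Also $[0,i][i,j]=[0,j]$, so $tt'=t$. Hence $t'=t$.

For large $j_2\in H_2^\star$, property (G3) writes $[0,j_2]$ as a product of strings of type $t$, as many of which as we wish are $1$-copies of one fixed string. Positive matrices do not expand Hilbert's projective metric, and those of bounded projective diameter contract it uniformly (Birkhoff, 1957). We can therefore choose $j_2\in H_2^\star$ with $B_{[0,j_2]}[c]\approx_{\delta/2}\ell_cr_c$ for every $c$. Put
$$H_3=H_2^\star\cap(H_2^\star-j_2)\cap\operatorname{Ret}\big(j_2,\delta/(2j_2)\big)\cap j_2\mathbb N,\qquad G=H_3^\star\cup\{0\}.$$
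For $i<j$ in $G$, the string $[i,j]$ is a $\delta/2$-copy of $[0,j_2]$ followed by a string that is empty or has type $t$. This gives (G1).

**Step 3: deleting the middle of a sandwich.** Fix $\varepsilon>0$ and take $N$ from (P). Choose $\delta$ so small that $y\approx_{14N\delta}y'$ implies $|\Psi(y)-\Psi(y')|\le\varepsilon$. In particular, a $\delta$-copy of $p$ is within $\varepsilon$ of $p$. Take $G$ from Step 2, fix a nonempty string $v=[0,j]$ with $j\in G$, and put $e=v^\infty$. We claim that
$$d(e\,[i,i']\,e,\ e)\le\varepsilon\qquad\text{for }0<i<i'\text{ in }G.\tag{2}$$

Recall that if $B\ell\approx_\eta a\ell$ for a positive matrix $B$ and positive vector $\ell$, then the Perron root of $B$ is $\approx_\eta a$. So (G1) gives $B_p[c]\ell_c\approx_{2\delta}\rho_c(p)\ell_c$ for every nonempty $p$ with endpoints in $G$. For $p=[i,i']$, it follows that $\rho_c([0,i'])\approx_{4\delta}\rho_c([0,i])\rho_c(p)$. The right Perron vector of $B_v[c]$ is $\approx_\delta$ a multiple of $\ell_c$, so $\kappa_c(p)\approx_{4\delta}\rho_c(p)$. Thus
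$$\kappa_c(p)\approx_{8\delta}\rho_c([0,i'])/\rho_c([0,i]).$$
By (G2), the right side is constant across classes with equal $\rho_c(v)$. Lemma B.3 now gives (2).

**Step 4: inserting an idempotent.** Suppose $k$ strings satisfy (G1), with row vectors $r_1,\dots,r_k$ on class $c$. The $c$-block of their product is
$$\approx_{k\delta}\ (r_1\ell_c)\cdots(r_{k-1}\ell_c)\,\ell_cr_k.$$
So permuting the first $k-1$ strings preserves the diagonal blocks up to $\approx_{2k\delta}$.

By (G3), some prefix has the form $W=v_1s_1\cdots v_Ns_N$, where all $2N$ pieces are nonempty with endpoints in $G$ and each $v_k$ is a $\delta$-copy of $v$. Put $s=s_1\cdots s_N$. For any $\delta$-copy $W'$ of $W$, replacing copies by originals and permuting gives
$$B_{W'}^\circ\approx_{14N\delta}B_{v^Ns}^\circ,\qquad B_{v^NW'}^\circ\approx_{14N\delta}B_{v^{2N}s}^\circ.\tag{3}$$
These four strings have type $t$. Their full matrices are therefore pairwise $\approx_{K_0}$, for a constant $K_0$ independent of the choice of $W'$. Choose $\theta>0$ so small that removing a fraction $\exp(2K_0)\theta$ of a vector's norm changes $\Psi$ by at most $\varepsilon$.

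Suppose that $B_{W'}$ is $\theta$-quiet in a product computing $f$. Make the successive replacements
$$W'\ \longrightarrow\ v^Ns\ \longrightarrow\ v^{2N}s\ \longrightarrow\ v^NW'\ \longrightarrow\ eW'.$$
The first and third each change $f$ by at most $3\varepsilon$, by Lemma B.2 and (3). The second and fourth each change it by at most $\varepsilon$, by (P).

By (G3), some prefix $q=[0,m]$ with $m\in G$ contains $J>2\nu/\theta$ disjoint $\delta$-copies of $W$ with endpoints in $G$. Choose them to start at positive positions $a_1,\dots,a_J$, and put $q_k=[0,a_k]\,e\,[a_k,m]$. Every element of $\mathcal M$ is the value of a letter, so Lemma B.2 applies in every context from $\mathcal M^2$. Given any two such contexts, one of the $J$ copies is quiet in both. Hence a single $k$ satisfies
$$|f(uqz)-f(uq_kz)|\le8\varepsilon\qquad\text{in both contexts.}\tag{4}$$

**Step 5: finitely many contexts suffice.** Apply (G3) with $F=\{0,a_1,\dots,a_J,m\}$ and $\delta'=\delta$. This gives positive shifts $i_1<i_2<\cdots$, which we take more than $m$ apart. For $n<n'$, put $x_{nn'}=[i_n,i_{n'}+m]$. This is within $2\varepsilon$ of $qgq$, where $g=[i_n+m,i_{n'}]$.

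Given two contexts, apply (4) to the left $q$ and then to the right $q$. This replaces $qgq$ by
$$q_kgq_l=[0,a_k]\ e\ \big([a_k,m]\,g\,[0,a_l]\big)\ e\ [a_l,m].$$
The middle string is within $2\varepsilon$ of $[i_n+a_k,i_{n'}+a_l]$, so (2) deletes it. Thus a single pair $(k,l)$ satisfies
$$\big|f(ux_{nn'}z)-f\big(u\,[0,a_k]\,e\,[a_l,m]\,z\big)\big|\le21\varepsilon\qquad\text{in both contexts.}$$

Consequently, two contexts that agree within $\varepsilon$ on the $J^2$ elements $[0,a_k]e[a_l,m]$ agree within $43\varepsilon$ on every $x_{nn'}$. The range of $f$ is compact, so finitely many contexts represent all contexts in this sense.

Color each pair $n<n'$ by the values of $x_{nn'}$ in these finitely many contexts, to precision $\varepsilon$. Ramsey's theorem gives four indices, which we rename $1<2<3<4$, whose pairs have one color. All $x_{nn'}$ have the same image under $h$, so these six elements are pairwise within $87\varepsilon$.

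Finally write $x=[i_1,i_3]=x_{12}g'$. Then $x^2=x\,x_{12}\,g'$ is within $87\varepsilon$ of $x\,x_{34}\,g'=x_{14}g'$, which is within $87\varepsilon$ of $x$. So $d(x,x^2)\le174\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## D Building the memory

The *rank* of an idempotent $e$ is the largest number of elements in a chain of idempotents with top $e$. Ranks are bounded by Lemma B.4. Let $\mathcal I_j$ be the union of the sets $\mathcal Me\mathcal M$ over idempotents of rank at most $j$. Thus $\mathcal I_0=\emptyset$, and the distance to it is taken to be infinite. We will use
$$d(axb,\mathcal I_j)\le d(x,\mathcal I_j),\qquad x^\infty=x^{N_0}x^\infty\in x\mathcal M.\tag{5}$$

A *link* from an idempotent $e_1$ to an idempotent $e_2$ is an element $x\in e_1\mathcal Me_2$ for which some $x'\in e_2\mathcal Me_1$ satisfies $xx'=e_1$ and $x'x=e_2$. Links compose, and $e_1$ is a link from itself to itself. Part (iv) of the next lemma is what stops errors from accumulating.

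**Lemma D.1.**

*(i) An idempotent in $\mathcal Me\mathcal M$ has rank at most that of the idempotent $e$.*

*(ii) Suppose $e_1,e_2$ have rank at most $j$, $x\in e_1\mathcal Me_2$, and $\mathcal Mx\mathcal M$ contains an idempotent of rank at least $j$. Then $x$ is a link.*

*(iii) Two links from $e_1$ to $e_2$ with the same image under $h$ are equal.*

*(iv) For each $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose $e_1$ has rank at most $j$ and $d(e_1,\mathcal I_{j-1})\ge\varepsilon$. If $x$ is a link from $e_1$ to $e_2$, and $y\in e_1\mathcal Me_2$ satisfies $d(x,y)<\eta$, then $y=x$.*

*Proof.* (i) Write the idempotent as $e'=ab$ with $a\in e'\mathcal Me$ and $b\in e\mathcal Me'$. Then $g=ba$ is an idempotent with $g\le e$. The map $z\mapsto bza$ is an isomorphism from $e'\mathcal Me'$ to $g\mathcal Mg$, with inverse $z\mapsto azb$. So $\operatorname{rank}e'=\operatorname{rank}g\le\operatorname{rank}e$, and equality forces $ba=e$.

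(ii) Write the idempotent as $e'=axb$ with $a\in e'\mathcal Me_1$ and $b\in e_2\mathcal Me'$. Apply the equality case of (i) to the pairs $(a,xb)$ and $(ax,b)$. This gives $x(ba)=e_1$ and $(ba)x=e_2$.

For (iii) and (iv), let $x$ be a link with inverse $x'$, let $y$ be the other element, and put $z=yx'\in e_1\mathcal Me_1$. Taking $\eta<1$, we have $h(z)=h(e_1)$ in both cases, so $zz^\infty=z^\infty$ by Lemma B.4. It suffices to show $z^\infty=e_1$, for then $z=e_1$ and $y=zx=x$.

In (iii), $z$ has an inverse $\bar z$ in $e_1\mathcal Me_1$. Hence $z^\infty\bar z^\infty=e_1$, and $z^\infty=z^\infty z^\infty\bar z^\infty=e_1$. In (iv), $d(z,e_1)<\eta$, so uniform continuity gives $d(z^\infty,e_1)<\varepsilon$ for small $\eta$. Every idempotent strictly below $e_1$ lies in $\mathcal I_{j-1}$, so $z^\infty=e_1$. ∎

Call a set of words *tame* if, for each $\varepsilon>0$, it is covered by finitely many regular languages of $d$-diameter at most $\varepsilon$. Finite sets are tame. Tame sets are totally bounded and are closed under subsets, finite unions, and concatenation.

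**Lemma D.2.** *Let $Z$ be tame and $\alpha>0$. There is a tame set $V$ such that every word factors as $l_0p_1l_1\cdots p_kl_k$, with $k\ge0$ and all pieces in $V$, where each $p_i$ has a factor outside $Z$ and satisfies $d(p_i,p_i^\infty)<\alpha$.*

*Proof.* Add the empty word to $Z$. Repeatedly removing the shortest prefix outside $Z$ writes any word as a product of pieces from the tame set $X=Z\Sigma\setminus Z$, followed by a word in $Z$. Take $K$ from Lemma C.1. Group the pieces $K$ at a time and choose a factor $p_i$ from each complete group. Then $V=(X\cup Z)^{2K}$ works. ∎

**Sufficiency in Theorem 5.1.** Put $X_j(\varepsilon)=\{x\in\Sigma^*:d(x,\mathcal I_j)\ge\varepsilon\}$. We show by downward induction on $j$ that $X_j(\varepsilon)$ is tame for all $\varepsilon>0$. When $j$ is the rank of the identity, these sets are empty. Assume the statement for some $j\ge1$, fix $\varepsilon>0$, and define
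$$Y=\{y\in\Sigma^*:\ d((sys')^\infty,\mathcal I_{j-1})\ge\varepsilon/2\ \text{ for some }s,s'\in\Sigma^*\}.$$
We first prove that $Y$ is tame.

*A finite graph.* For small $\delta>0$, apply Lemma D.2 with $Z=X_j(\delta)$ and $\alpha=\delta$. Cover $V$ by finitely many regular languages of diameter at most $\delta$, called *cells*.

Suppose a cell $C$ contains a word $p$ with $d(p,p^\infty)<\delta$ and $d(p,\mathcal I_j)<\delta$. Choose $a\in\mathcal I_j$ within $\delta$ of $p$ and set $e_C=a^\infty$. This idempotent has rank at most $j$, by (5) and Lemma D.1(i). By uniform continuity, every word in $C$ is within $\delta'$ of $e_C$, where $\delta'\ge\delta$ depends only on $\delta$ and tends to $0$ with it. Take $\delta$ small enough that:

- $\delta'<\min\{\varepsilon/4,\ 1/2,\ \eta\}$, with $\eta$ from Lemma D.1(iv) for $\varepsilon/4$;
- $d(x,y)\le3\delta'$ implies $d(x^\infty,y^\infty)\le\varepsilon/4$.

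The vertices of the graph are those cells $C$ for which $e_C$ is defined and $d(e_C,\mathcal I_{j-1})\ge\varepsilon/4$. There is an edge from $C$ to $C'$ labeled by a cell $L$ if $e_C\,l\,e_{C'}$ is a link for every $l\in L$. A path $C_1,L_1,C_2,\dots,C_k$, with $k\ge1$, *spells* the words of $C_1L_1C_2\cdots C_k$.

*Words of $Y$ follow paths.* Let $y=l_0p_1l_1\cdots p_kl_k\in Y$, with $k\ge1$ and witnesses $s,s'$. Choose cells $C_i\ni p_i$ and $L_i\ni l_i$. By (5), $d(p_i,\mathcal I_j)<\delta$ and $d(p_i,\mathcal I_{j-1})\ge\varepsilon/2$. So each $C_i$ is a vertex.

For $1\le i<k$ and any $l\in L_i$, replace the factor $p_il_ip_{i+1}$ of $sys'$ by $x=e_{C_i}\,l\,e_{C_{i+1}}$. The product moves by at most $3\delta'$, so its $\infty$-power stays outside $\mathcal I_{j-1}$. That power is an idempotent of rank at least $j$ in $\mathcal Mx\mathcal M$. By Lemma D.1(ii), $x$ is a link. Thus $p_1l_1\cdots p_k$ is spelled by a path.

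*Paths have small diameter.* Let $p_1l_1\cdots p_k$ be any word spelled by a path. Put $z_1=e_{C_1}$, and for $i\ge2$ put
$$z_i=e_{C_1}\,l_1p_2l_2\cdots p_{i-1}l_{i-1}\,e_{C_i}.$$
The elements $z_1$ and $z_2$ are links. If $z_i$ is a link, then $z_{i+1}$ is within $\delta'$ of the link $z_i\,(e_{C_i}l_ie_{C_{i+1}})$, and so equals it by Lemma D.1(iv). Hence, however long the path, the word is within $2\delta'$ of a link from $e_{C_1}$ to $e_{C_k}$ with the same image under $h$.

The words spelled by paths with given endpoints, and having a given image under $h$, form a regular language. By Lemma D.1(iii), its diameter is at most $4\delta'$. Concatenate these finitely many languages with a cell on each side. Together with the cells themselves, the results cover $Y$ and have diameter at most $6\delta'$. Since $\delta$ can be arbitrarily small, $Y$ is tame.

*Completing the induction.* Apply Lemma D.2 again, now with $Z=Y$ and $\alpha=\varepsilon/2$. Suppose the factorization of a word in $X_{j-1}(\varepsilon)$ had $k\ge1$. Then $d(p_1,\mathcal I_{j-1})\ge\varepsilon$ by (5), and so $d(p_1^\infty,\mathcal I_{j-1})\ge\varepsilon/2$. Every factor of $p_1$ would lie in $Y$, contrary to Lemma D.2. Hence $k=0$, and $X_{j-1}(\varepsilon)$ is contained in a tame set.

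At $j=0$ we conclude that $\Sigma^*$ is tame. Take a finite regular cover of diameter at most $\varepsilon<1$ and run automata for its languages in parallel. The decoder picks a language containing the input and outputs $f$ at a fixed word of that language. By (1), its error is at most $\varepsilon$. ∎

## E Proofs of the consequences

**Corollary 5.2.** Parts 1 and 2 are instances of Theorem 5.1. For part 3, use the continuous statistic
$$\psi_a(b)=\max\{0,\ 1-(V^*(b)-Q^*(b,a))/\Delta\}.$$
On possible trajectories, it is the indicator vector of $a^*$. Tracking it with error below $1/2$ recovers $a^*$ exactly. Conversely, an exactly optimal policy must choose $a^*$, so the necessity argument of Appendix A applies. ∎

**Corollary 5.3.** If the belief does not count, then no belief statistic does, by uniform continuity. So the model and $Q^*$ are trackable. Acting greedily on an $\varepsilon$-accurate $Q^*$ loses at most $2\varepsilon/(1-\gamma)$ (Singh & Yee, 1994), which gives the $\pi^*$ target.

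Conversely, suppose the belief counts. Take violations of Definition 4.2 at $N=k!$, for a fixed tolerance. Along a subsequence, the beliefs of the two trajectories converge to distinct limits $b$ and $b'$. Any fixed finite memory merges the two trajectories for all large $k$.

Choose $r\in\mathbb R^S$ with $b\cdot r=1$ and $b'\cdot r=-1$. Give one action $a_1$ the reward $r$ and all other actions the reward $-r$. Choose $\gamma>0$ with $\gamma\|r\|_\infty/(1-\gamma)\le1/4$. For large $k$, action $a_1$ exceeds all others by at least $1$ at one trajectory and trails all others by at least $1$ at the other. This holds both for expected rewards and for $Q^*$. So none of the three targets can be met with arbitrarily small error. ∎

**Proposition 5.4.** Reading $v$ acts on the distribution of $\varphi$ by a finite stochastic matrix $C$. As $k\to\infty$, the powers $C^{k!m}$ converge to a common limit, uniformly in $m\ge1$. The prefix and suffix also act stochastically. So the expected decoder outputs after $\tau v^{k!}w$ and $\tau v^{k!m}w$ differ by $o(1)$, uniformly in $\tau,w,m$. Apply this to a memory of accuracy $\varepsilon/3$. ∎

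## F Counterexamples

**Example 5.1.** Let $t_1t_2\cdots$ be the Thue–Morse word over $\{0,1\}$. It contains no cube (Lothaire, 1983), so it is not eventually periodic. There is one action, and all rewards are zero. For binary words $u$ and $\sigma\in\{0,1\}$, define
$$x_\emptyset=\sum_{i\ge1}2t_i3^{-i},\qquad x_{u\sigma}=3x_u-2\sigma,\qquad \mathbb P(\sigma\mid u)=\frac{1+x_{u\sigma}^2}{30(1+x_u^2)}.$$
The two probabilities sum to at most $23/30$. With the remaining probability, the process stops and emits a stop symbol forever. The probability of $u$ is linear in $30^{-|u|}(1,x_u,x_u^2)$, and this vector updates linearly. One further coordinate handles stopping, so the dimension is at most four.

If $u$ is a prefix of the Thue–Morse word, then $x_u\in[0,1]$ and $\mathbb P(0\mid u)\le1/6$. At the first deviation, $x_u$ moves to distance at least $1$ from $[0,1]$. That distance then at least triples at each step, and both probabilities tend to $3/10$.

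For nonempty binary $v$, the word $uv^3$ has already deviated. So the predictions after the binary words $uv^Nw$ converge as $N\to\infty$, uniformly in $u,v,w$. Predictions after a stop are constant. Hence the model does not count.

Any finite memory merges two distinct prefixes of the Thue–Morse word. Extend both by the correct continuation of the first. The second eventually deviates, so the memory's worst-case error is at least $\frac12(\frac3{10}-\frac16)=\frac1{15}$. ∎

**Example 5.2.** Let $t_i$ be the parity of the exponent of $2$ in $i$. This sequence contains no fifth power. To see this, let the period $p$ have exponent $a$. Among the first $4p$ positions of the supposed power is some $i\equiv2^{a+1}\pmod{2^{a+2}}$. Then $i$ and $i+p$ have exponents $a+1$ and $a$, so $t_i\ne t_{i+p}$.

*A program.* Take a nondeterministic program with three counters. Its instructions increment a counter, decrement a counter, assert that a counter is zero, or print. A counter's *value* is its net change since its last assertion, or since the start. A loop that empties a counter may run any number of times and then asserts zero. Each round does the following:

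1. Assert that counters 2 and 3 are zero, and increment counter 1 to some value $i\ge1$.
2. Copy $i$ to counter 2, using counter 3 to restore counter 1.
3. Halve counter 2 until it is odd, recording the parity of the number of halvings. Each guess of even or odd is checked by an assertion. Then clear counters 2 and 3.
4. Print the recorded bit and a freely chosen sign $\pm1$.

Between rounds, the program may clear counter 1 and halt. Runs may contain false assertions. Consecutive rounds with only true assertions print consecutive terms of $(t_i)$.

*The POMDP.* The observations are the edges of the program's finite control graph. The hidden state contains the control state, the last edge, four signs $\xi,\xi_1,\xi_2,\xi_3$, and a bit $\zeta$. The signs and the bit are initially independent and uniform. Edges have weight $1$ and preserve these variables, with three exceptions:

- Printing the sign $\sigma$ has weight $\exp(\sigma\xi)$.
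- Changing counter $j$ by $\pm1$ has weight $\exp(\pm\zeta\xi_j)$.
- An assertion on counter $j$ redraws $\xi_j$ uniformly.

Multiply all weights by one constant so that they are substochastic. Send the remaining probability to an observable absorbing state with reward zero. The two actions $a=\pm1$ do not affect the dynamics, and they earn $a\xi(1-\zeta)$.

Let $D$ be the sum of the printed signs. Let $C$ be the product of $\cosh(\text{value})$ over all past assertions and over the three current counters. The posterior weight of $(\xi,\zeta)$ is proportional to $\exp(\xi D)\,C^\zeta$. So action $a$ has expected reward
$$a\tanh(D)/(1+C).$$

*Good policies need not count.* Each false assertion contributes a factor of at least $\cosh1$ to $C$. So if $1/(1+C)>\varepsilon$, there are at most $k=k(\varepsilon)$ false assertions. The printed bits then split into at most $2k+1$ factors of $(t_i)$, and they contain no $N$-th power for $N=6(2k+1)$.

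Play $-1$ if $D<0$ and the printed bits contain no $N$-th power. Otherwise play $+1$. This policy loses at most $2\varepsilon$ per step, and hence at most $2\varepsilon/(1-\gamma)$ from every trajectory. It also does not count. If $v$ prints nothing, repeating it does not affect the action. If $v$ prints something, the policy plays $+1$ after both $\tau v^Nw$ and $\tau v^{Nm}w$.

*Finite memory fails.* After $i$ correct rounds, $D$ can take $i+1$ values, all with the same counter contents. For large $i$, a given finite memory merges two such trajectories, with sums $D\ge D'+2$. Extend both by the same correct rounds, with signs totaling $1-D$, and then halt correctly. Now $C=1$ on both trajectories, and the sums are $1$ and at most $-1$. The policy uses the same action distribution on both, so it loses at least $\tanh(1)/2>1/3$ on one of them. ∎
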